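\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Polylogarithmic complexity of extrapolated Landweber iterations in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much a Landweber operator can be accelerated by step sizes alone.
Consider a consistent split feasibility problem $x\in C$, $Ax\in Q$, where
either $C$ has dimension $n$, or $C$ is the whole space and $A$ has rank $n$.
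We give a deterministic step-size rule for which the projected Landweber
iteration is Fej\'{e}r monotone and reaches a relative residual $\eps$ in
$O_{n}(\log ^{12n+6}(1/\eps))$ iterations. No regularity of the problem is
assumed, and the constant, which is large, depends on $n$ only. The Landweber
operator and its standard extrapolation need order $\eps^{-2}$ iterations in
the worst case, already for $n=2$. The exponent has to grow linearly with $n$:
every deterministic rule which relaxes the extrapolated operator with
parameters in $[0,2]$, and evaluates the projection only at the iterates,
needs $\Omega _{n}(\log ^{n}(1/\eps))$ iterations in the worst case. The upper
bound holds, more generally, for projected gradient descent on any nonnegative
convex function with a Lipschitz gradient and a zero in $C$.
\end{abstract}

\section{Preliminaries}

We begin with notation and some elementary inequalities. Let $\mathcal{H}$ be
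a real Hilbert space and let $C\subseteq \mathcal{H}$ be nonempty, closed and
convex. We write $P_{C}$ for the metric projection onto $C$, $d(x,C)$ for the
distance from $x$ to $C$, and $\alpha _{+}:=\max \{\alpha ,0\}$. An operator
is \textit{nonexpansive} (NE) if it is $1$-Lipschitz. A sequence $\{x^{k}\}$
is \textit{Fej\'{e}r monotone} with respect to a set $F$ if
$\Vert x^{k+1}-z\Vert \leq \Vert x^{k}-z\Vert $ for all $z\in F$ and all $k$.

Throughout, $f:\mathcal{H}\rightarrow \lbrack 0,\infty )$ is a convex
differentiable function such that $\nabla f$ is NE and
\[
F:=\{z\in C:f(z)=0\}\neq \emptyset .
\]
By the Baillon--Haddad theorem \cite[Corollary 18.17]{BC17}, the operator
$V:=\Id-\nabla f$ is also NE. We study the iteration
\begin{equation}
x^{0}\in C,\qquad x^{k+1}=P_{C}\bigl(x^{k}+\tau _{k}(Vx^{k}-x^{k})\bigr),
\qquad \tau _{k}\geq 1.  \label{e-it}
\end{equation}
The \textit{slope} $\gamma _{k}$ at $x^{k}$ is defined by
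$\gamma _{0}:=\Vert \nabla f(x^{0})\Vert $ and
\[
\gamma _{k+1}:=\min \Bigl\{\Vert \nabla f(x^{k+1})\Vert ,\
\Bigl\Vert \nabla f(x^{k+1})-\nabla f(x^{k})-\frac{x^{k+1}-x^{k}}{\tau _{k}}
\Bigr\Vert \Bigr\}.
\]
If $C=\mathcal{H}$, then $\gamma _{k}=\Vert \nabla f(x^{k})\Vert $. Step $k$
is \textit{short} if $\tau _{k}=1$ and \textit{long} otherwise. Put
\[
(\hat{x}^{k},e_{k}):=\left\{
\begin{array}{ll}
(x^{k+1},0), & \text{if step }k\text{ is short,} \\
(x^{k},\tau _{k}^{2}\gamma _{k}^{2}), & \text{if step }k\text{ is long,}
\end{array}
\right.
\]
and let $t_{k}:=\sum_{i<k}\tau _{i}$ and $E(a,b):=\sum_{a\leq i<b}e_{i}$. We
call $t_{b}-t_{a}$ the \textit{duration} and $E(a,b)$ the \textit{energy} of
the steps $a,\ldots ,b-1$.

\begin{proposition}
\label{p-basic}For every $u\in C$ and every $k$, iteration (\ref{e-it})
satisfies:

\begin{enumerate}
\item[$\mathrm{(i)}$] $f(x^{k})-f(u)\leq \langle \nabla f(x^{k}),x^{k}-u\rangle
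\leq \gamma _{k}\Vert x^{k}-u\Vert $;

\item[$\mathrm{(ii)}$] $\gamma _{k+1}\leq \Vert x^{k+1}-x^{k}\Vert \leq
\tau _{k}\gamma _{k}$;

\item[$\mathrm{(iii)}$] $\Vert x^{k+1}-u\Vert ^{2}\leq \Vert x^{k}-u\Vert ^{2}
-2\tau _{k}(f(\hat{x}^{k})-f(u))+e_{k}$;

\item[$\mathrm{(iv)}$] $f(x^{k})-f(x^{k+1})\geq \frac{1}{2}\gamma _{k+1}^{2}$
if step $k$ is short.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $g^{k}:=\nabla f(x^{k})$ and $\delta :=\Vert x^{k+1}-x^{k}\Vert $. We
have $\gamma _{k}=\Vert g^{k}+v\Vert $, where $v=0$ or
$v=(x^{k-1}-\tau _{k-1}g^{k-1}-x^{k})/\tau _{k-1}$. In both cases
$\langle v,x^{k}-u\rangle \geq 0$, and (i) follows. The characterization of
$P_{C}$ gives
\begin{equation}
\Vert x^{k+1}-u\Vert ^{2}\leq \Vert x^{k}-u\Vert ^{2}-\delta ^{2}
+2\tau _{k}\langle g^{k},u-x^{k}\rangle
+2\tau _{k}\langle g^{k},x^{k}-x^{k+1}\rangle .  \label{e-proj}
\end{equation}
By (i), the last inner product is at most $\gamma _{k}\delta $. Taking
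$u=x^{k}$ we get $\delta \leq \tau _{k}\gamma _{k}$. The second vector in the
definition of $\gamma _{k+1}$ is a convex combination of $g^{k+1}-g^{k}$ and
$Vx^{k}-Vx^{k+1}$, so $\gamma _{k+1}\leq \delta $. This proves (ii).

For a long step, (iii) follows from (\ref{e-proj}), the convexity of $f$ and
$2\tau _{k}\gamma _{k}\delta -\delta ^{2}\leq e_{k}$. For a short step we use
instead the descent inequality
$\langle g^{k},x^{k}-x^{k+1}\rangle \leq f(x^{k})-f(x^{k+1})+\delta ^{2}/2$.
Finally, (iv) follows from (ii) and from (iii) with $u=x^{k}$.
\end{proof}

\begin{corollary}
\label{c-dist}Let $a\leq b$.

\begin{enumerate}
\item[$\mathrm{(i)}$] If $p\in C$, $\sigma \geq 0$ and
$f(p)-f(u)\leq \sigma \Vert p-u\Vert $ for all $u\in C$, then
\[
\max_{a\leq k\leq b}\Vert x^{k}-p\Vert \leq \Vert x^{a}-p\Vert
+2\sigma (t_{b}-t_{a})+\sqrt{E(a,b)}.
\]

\item[$\mathrm{(ii)}$] If $S:=\{u\in C:f(u)\leq f(x^{a})\}$, then
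$d(x^{b},S)\leq \sqrt{E(a,b)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $D$ be the maximum in (i). Summing Proposition \ref{p-basic} (iii) with
$u=p$ gives $D^{2}\leq \Vert x^{a}-p\Vert ^{2}+2\sigma (t_{b}-t_{a})D+E(a,b)$,
which implies (i). For (ii) it suffices to check that
$d^{2}(x^{k+1},S)\leq d^{2}(x^{k},S)+e_{k}$. If $\hat{x}^{k}\in S$, this holds
because $\Vert x^{k+1}-\hat{x}^{k}\Vert ^{2}\leq e_{k}$. Otherwise, apply
Proposition \ref{p-basic} (iii) with $u=P_{S}x^{k}$.
\end{proof}

\section{Extrapolations of a Landweber operator}

Let $A:\mathcal{H}_{1}\rightarrow \mathcal{H}_{2}$ be a nonzero bounded linear
operator between real Hilbert spaces, and let $C\subseteq \mathcal{H}_{1}$ and
$Q\subseteq \mathcal{H}_{2}$ be closed and convex. The \textit{split
feasibility problem} (SFP) of Censor and Elfving \cite{CE94} asks for a point
of $C\cap A^{-1}(Q)$. We always suppose that such a point exists. The
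proximity function
\begin{equation}
f(x):=\frac{d^{2}(Ax,Q)}{2\Vert A\Vert ^{2}}  \label{e-f}
\end{equation}
then satisfies the assumptions of Section 1, with
$\mathcal{H}=\mathcal{H}_{1}$ and $F=C\cap A^{-1}(Q)$.

\begin{definition}
\rm(\cite{Lan51}, \cite{Byr02}, \cite{LMWX12}, \cite{Ceg16}) The operator
\[
V=\Id-\nabla f=\Id+\frac{1}{\Vert A\Vert ^{2}}A^{\ast }(P_{Q}-\Id)A
\]
is the \textit{Landweber operator}. The \textit{extrapolated Landweber
operator} is $V_{\tau }x:=x+\tau (x)(Vx-x)$, where
\[
\tau (x):=\frac{\Vert A\Vert ^{2}\Vert P_{Q}Ax-Ax\Vert ^{2}}
{\Vert A^{\ast }(P_{Q}Ax-Ax)\Vert ^{2}}
=\frac{2f(x)}{\Vert \nabla f(x)\Vert ^{2}}\geq 1
\]
if $Ax\notin Q$, and $\tau (x):=1$ otherwise.
\end{definition}

With $\tau _{k}=1$, iteration (\ref{e-it}) is the CQ method of Byrne
\cite{Byr02}. The step size $\tau (x)$, which is twice the Polyak step size for
$f$, was applied to the SFP by L\'{o}pez \textit{et al.} \cite{LMWX12}.
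Cegielski \cite[Theorem 8]{Ceg16} showed that $V_{\tau }$ inherits strong
quasi-nonexpansivity and demi-closedness, also when $P_{Q}$ is replaced by a
more general operator. In particular,
\begin{equation}
\Vert x+\lambda (V_{\tau }x-x)-z\Vert \leq \Vert x-z\Vert \quad
\text{for }z\in A^{-1}(Q),\ \lambda \in \lbrack 0,2].  \label{e-qne}
\end{equation}

These results show that extrapolation is safe, but not how much it can gain.
Let $R>0$, $R\geq d(x^{0},F)$, and count the iterations needed to reach
$d(Ax^{k},Q)\leq \eps\Vert A\Vert R$. For both $V$ and $V_{\tau }$ the worst
case is of order $\eps^{-2}$, even in the plane; see Example \ref{ex-plane},
and He \textit{et al.} \cite{HGJUZ25} for constant multiples of the Polyak
step size. Cegielski, Reich and Zalas \cite{CRZ20} proved linear convergence
under linear regularity assumptions, with a rate depending on the regularity
constants. H\"{o}lder regularity gives power rates \cite{BLT17}. The silver
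step sizes of Altschuler and Parrilo \cite{AP25} lower the count to
$O(\eps^{-1.58})$ for $C=\mathcal{H}_{1}$ in any dimension. See \cite{MC26} for
limits of such predetermined schedules and \cite{SB26} for step-size
acceleration with an unknown Lipschitz constant.

The closest results known to us are the following two. Kelner \textit{et al.}
\cite{KMSSVY22} interleave long and short gradient steps recursively. They get
a polylogarithmic dependence on the condition number when $f$ is a sum of a
fixed number of non-interacting, well conditioned, strongly convex components.
Davis, Drusvyatskiy and Jiang \cite{DDJ24} alternate short steps with a Polyak
step. They prove local, nearly linear convergence for smooth, possibly
nonconvex functions under fourth-order growth and a constant rank condition on
the Hessian.

We show that, for convex problems of fixed dimension, polylogarithmic
complexity requires no decomposition, no growth condition and no second
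derivatives. We take from \cite{KMSSVY22, DDJ24} the idea of repairing a long
step by shorter ones, and from subgradient methods \cite{Gof77} the use of
geometrically decreasing step sizes.

\begin{definition}
\label{d-rule}\rm Let $K\geq 4$ and $M\geq 8$ be integers. The \textit{nested
rule} for iteration (\ref{e-it}) keeps a stack of records, initially empty. A
record consists of four numbers $(\beta ,H,h,t)$: its \textit{level},
\textit{height}, \textit{size} and \textit{deadline}. If $f(x^{k})=0$, the
iteration stops. Otherwise $\gamma _{k}>0$, and $\tau _{k}$ is found as
follows, where (R3)--(R5) act on the top record.

\begin{enumerate}
\item[(R1)] Delete all records with $\beta \geq \gamma _{k}$.

\item[(R2)] If the stack is empty, or its top record has
$K\beta <\gamma _{k}$, put the record $(\gamma _{k}/2,1,1,t_{k}+M)$ on top.

\item[(R3)] If $t_{k}\geq t$, change the size: if $h>1$, set $h:=h/2$, and
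otherwise set $H:=2H$ and $h:=H$. After either change set $t:=t_{k}+Mh$.

\item[(R4)] While $h>\max \{1,f(x^{k})/\gamma _{k}^{2}\}$, set $h:=h/2$ and
$t:=t_{k}+Mh$.

\item[(R5)] Set $\tau _{k}:=h$.
\end{enumerate}
\end{definition}

Thus a record tries to halve the slope by running through the sizes
\[
1;\quad 2,1;\quad 4,2,1;\quad 8,4,2,1;\quad \ldots
\]
It is suspended whenever the slope becomes much larger than its level. The
stack contains only scalars. For the SFP, each iteration evaluates $A$,
$A^{\ast }$, $P_{Q}$ and $P_{C}$ once. If $C=\mathcal{H}_{1}$, then
$1\leq \tau _{k}\leq \tau (x^{k})$, so $x^{k+1}$ lies on the segment joining
$Vx^{k}$ and $V_{\tau }x^{k}$.

Theorem \ref{t-main} and Corollary \ref{c-sfp} show that this rule needs
$O_{n}(\log ^{12n+6}(1/\eps))$ iterations if $\dim C\leq n$, or if
$C=\mathcal{H}_{1}$ and $\operatorname{rank}A\leq n$. The reason is geometric:
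the suspended records determine directions which form nearly obtuse angles
with each other, so there are at most $2n$ of them. Theorem \ref{t-lower} shows
that no deterministic choice of relaxations of $V_{\tau }$ in $[0,2]$, based on
the information at the iterates, can bring the exponent below $n$.

\section{Properties of the nested rule}

In this section $f$ is any function satisfying the assumptions of Section 1.
Let $\eps\in (0,1)$ and $R>0$, $R\geq d(x^{0},F)$. Let $N$ be the first index
with $f(x^{N})\leq \eps^{2}R^{2}/2$.

\begin{proposition}
\label{p-fejer}A sequence generated by the nested rule is Fej\'{e}r monotone
with respect to $F$, and $N\leq t_{N}\leq 3\eps^{-2}$.
\end{proposition}

\begin{proof}
By (R4), $e_{k}\leq \tau _{k}f(\hat{x}^{k})$. Hence Proposition \ref{p-basic}
(iii) gives
\[
\Vert x^{k+1}-z\Vert ^{2}\leq \Vert x^{k}-z\Vert ^{2}-\tau _{k}f(\hat{x}^{k}),
\qquad z\in F.
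\]
For $k<N$ we have $f(\hat{x}^{k})>\eps^{2}R^{2}/2$, unless $k=N-1$ and this
step is short. Taking $z=P_{F}x^{0}$ we see that $N$ is finite and
$t_{N}\leq 2\eps^{-2}+1$.
\end{proof}

The next estimate holds for arbitrary step sizes $\tau _{k}\geq 1$. Its proof
uses the iterates themselves as comparison points, a device known from
last-iterate bounds for subgradient methods \cite{SZ13}.

\begin{proposition}
\label{p-last}Let $a\leq c\leq b-2$, let the steps $c,\ldots ,b-1$ be short,
and put $T_{k}:=t_{b}-t_{k}$. Suppose that $\theta \geq 0$ and that
\begin{equation}
2\tau _{k}\leq T_{k}\quad \text{and}\quad E(k,b)\leq \theta T_{k}^{2}\qquad
\text{for }a\leq k<c.  \label{e-hyp}
\end{equation}
Then
\[
\gamma _{b}^{2}\leq \frac{6(f(x^{a})-f(x^{b}))_{+}}{T_{a}}+6\theta
+48\theta \ln \frac{T_{a}}{T_{c}}.
\]
\end{proposition}

\begin{proof}
Put $\delta _{k}:=f(x^{k})-f(x^{b})$, $E_{k}:=E(k,b)$ and
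\[
I_{k}:=\sum_{i=k}^{b-1}\tau _{i}(f(\hat{x}^{i})-f(x^{b})),\qquad
W_{k}:=\frac{(I_{k})_{+}}{T_{k}(T_{k}+1)}.
\]
Sum Proposition \ref{p-basic} (iii) over the steps $k,\ldots ,b-1$, first with
$u=x^{b}$ and then with $u=x^{k}$. This gives
\[
2I_{k}-E_{k}\leq \Vert x^{k}-x^{b}\Vert ^{2}\leq 2T_{k}\delta _{k}-2I_{k}+E_{k},
\]
and so
\begin{equation}
T_{k}\delta _{k}\geq 2I_{k}-E_{k}.  \label{e-I}
\end{equation}
Let $a\leq k<b-2$, so that $T_{k+1}\geq T_{k}/2$. We claim that
\begin{equation}
W_{k+1}\leq W_{k}+4\tau _{k}E_{k}/T_{k}^{3}.  \label{e-W}
\end{equation}
If step $k$ is long, then (\ref{e-I}) yields
\[
I_{k+1}=I_{k}-\tau _{k}\delta _{k}\leq
\Bigl(1-\frac{2\tau _{k}}{T_{k}}\Bigr)I_{k}+\frac{\tau _{k}E_{k}}{T_{k}},
\]
and (\ref{e-W}) follows because
\[
0\leq 1-\frac{2\tau _{k}}{T_{k}}\leq \frac{T_{k+1}^{2}}{T_{k}^{2}}\leq
\frac{T_{k+1}(T_{k+1}+1)}{T_{k}(T_{k}+1)}.
\]
If step $k$ is short, then (\ref{e-I}) at the index $k+1$ yields
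\[
I_{k}=I_{k+1}+\delta _{k+1}\geq \frac{T_{k+1}+2}{T_{k+1}}I_{k+1}
-\frac{E_{k}}{T_{k+1}}.
\]
Dividing by $T_{k}(T_{k}+1)=(T_{k+1}+1)(T_{k+1}+2)$ we obtain (\ref{e-W})
again.

Since $E_{k}=0$ for $k\geq c$ and $\tau _{k}/T_{k}\leq \ln (T_{k}/T_{k+1})$,
summation of (\ref{e-W}) gives $W_{b-2}\leq W_{a}+4\theta \ln (T_{a}/T_{c})$.
By (\ref{e-I}), $W_{a}\leq (\delta _{a})_{+}/(2T_{a})+\theta /2$. By
Proposition \ref{p-basic} (iv),
$W_{b-2}=\delta _{b-1}/6\geq \gamma _{b}^{2}/12$.
\end{proof}

From now on the step sizes come from the nested rule, with
\begin{equation}
L:=\lceil \log _{2}(4/\eps^{2})\rceil ,\qquad K\geq Bn^{2},\qquad
M\geq BK^{2}L^{3}.  \label{e-par}
\end{equation}
Here $n\geq 1$ is an integer and $B$ is a sufficiently large absolute integer
constant. Until the end of the proof of Theorem \ref{t-main}, all constants in
$O(\cdot )$ are absolute and independent of $B$, and we consider only the steps
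$k<N$. Replacing $f$, $C$ and $x^{0}$ by $R^{-2}f(R\,\cdot )$, $C/R$ and
$x^{0}/R$ does not change the step sizes, so in the proofs we take $R=1$.
Propositions \ref{p-basic} (i) and \ref{p-fejer}, together with $\nabla f=0$
on $F$, then give
\begin{equation}
\eps^{2}/2<\gamma _{k}\leq 1\quad (k<N),\qquad 1+t_{N}\leq 2^{L}.
\label{e-range}
\end{equation}

We need some terminology. Suppose that a record of level $\beta $ is created
at iteration $a$ and deleted at iteration $b$, where $b:=N$ if it is not
deleted earlier. The steps $a,\ldots ,b-1$ form a \textit{run} of level
$\beta $, and we write $G:=K\beta $. We have $\gamma _{a}=2\beta $, and
$\gamma _{k}>\beta $ for $a\leq k<b$. The steps at which the record is on top
are the \textit{own} steps of the run; they satisfy $\gamma _{k}\leq G$. We
say that a \textit{skip} occurs at an own step if (R4) changes the size there.

The steps strictly between an own step and the next own step, or the end of
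the run, form the \textit{excursion} of that own step. An excursion is a
succession of runs, its \textit{children}. Their levels exceed $G/2$, and each
is at most half of the preceding one. By (\ref{e-range}), an excursion has at
most $L$ children. For the same reason at most $L$ runs have their record at
the bottom of the stack. The excursion of a short step is empty, because such
a step does not increase the slope.

The own steps with a common height, together with their excursions, form a
\textit{sweep}. Those with a common height and size, again with their
excursions, form a \textit{block}. A block of size $h$ has at most $M$ own
steps, and its duration is at least $Mh$ if it is ended by (R3). Every
completed sweep ends with a block of $M$ consecutive short own steps.

Finally, an own step $k$ is \textit{tame} if its excursion has duration at
most $M\tau _{k}/K^{2}$ and energy at most $G^{2}\tau _{k}^{2}$. We first draw
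consequences of tameness and then prove that it always holds.

\begin{proposition}
\label{p-slope}Let $c$ be an own step of a run of level $\beta $ which starts
at $a$, and let all earlier own steps of this run be tame. For an integer
$m\in \lbrack 8,M]$, let $y$ be the point which would be obtained from $x^{c}$
by $m\tau _{c}$ short steps, and let $\sigma $ be the slope at $y$. Then
\begin{equation}
\sigma ^{2}\leq \Delta +400LG^{2}/m,  \label{e-s1}
\end{equation}
where $\Delta :=0$ if a skip occurs at an own step in $[a,c]$, and otherwise
\[
\Delta :=\frac{6(f(x^{a})-f(y))_{+}}{t_{c}-t_{a}+m\tau _{c}}.
\]
In both cases
\begin{equation}
\sigma ^{2}\leq 54\beta ^{2}+500LG^{2}/m.  \label{e-s2}
\end{equation}
\end{proposition}

\begin{proof}
Let $a^{\prime }$ be the last own step in $[a,c]$ with a skip, and let
$a^{\prime }:=a$ if there is none. We apply Proposition \ref{p-last} to
$x^{a^{\prime }},\ldots ,x^{c}$, continued by the $m\tau _{c}$ short steps. In
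this proof $T_{k}$ and $E_{k}$ are the duration and the energy from $x^{k}$ to
$y$ along this sequence.

Let $a^{\prime }\leq k\leq c$, let $k^{\ast }$ be the last own step not after
$k$, and let $\bar{h}$ be the largest size of an own step in $[k^{\ast },c]$.
We claim that
\begin{equation}
T_{k}\geq m\bar{h}/2.  \label{e-T}
\end{equation}
This is clear if $\bar{h}\leq 2\tau _{c}$. Otherwise, since there is no skip in
$(a^{\prime },c]$, the step of size $\bar{h}$ is followed, before $c$, by a
whole block of size $\bar{h}/2$. This block lies after $k$ and has duration at
least $M\bar{h}/2$.

By tameness, an own step $i\in \lbrack k,c)$ and its excursion have energy at
most $2G^{2}\bar{h}\tau _{i}$. If $k^{\ast }<k$, the rest of the excursion of
$k^{\ast }$ adds at most $G^{2}\bar{h}^{2}$. Hence
\[
E_{k}\leq 2G^{2}\bar{h}T_{k}+G^{2}\bar{h}^{2}\leq 3G^{2}\bar{h}T_{k}\leq
\theta T_{k}^{2},\qquad \theta :=6G^{2}/m.
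\]
Moreover, $\tau _{k}\leq 2\bar{h}$. Indeed, a long step $k$ in the excursion of
$k^{\ast }$ satisfies $\tau _{k}\gamma _{k}\leq G\bar{h}$ and
$\gamma _{k}>G/2$. By (\ref{e-T}), $2\tau _{k}\leq T_{k}$, so (\ref{e-hyp})
holds. Since $T_{a^{\prime }}/T_{c}\leq 1+t_{N}\leq 2^{L}$, we obtain
\[
\sigma ^{2}\leq 6(f(x^{a^{\prime }})-f(y))_{+}/T_{a^{\prime }}+324LG^{2}/m.
\]

If there is a skip at $a^{\prime }$, then
$f(x^{a^{\prime }})\leq 2\tau _{a^{\prime }}G^{2}$ by (R4). By (\ref{e-T}) and
$f\geq 0$, the first term on the right is then at most $24G^{2}/m$. If there
is no skip, this term equals $\Delta $. This proves (\ref{e-s1}). In the
latter case Corollary \ref{c-dist} (i), with $p=x^{a}$, gives
$\Vert y-x^{a}\Vert \leq (4\beta +\sqrt{\theta })T_{a}$. By Proposition
\ref{p-basic} (i),
$\Delta \leq 12\beta (4\beta +\sqrt{\theta })\leq 54\beta ^{2}+6\theta $, which
proves (\ref{e-s2}).
\end{proof}

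As long as a run lasts, it moves away from its starting point at a speed
proportional to its level.

\begin{proposition}
\label{p-speed}Suppose that the steps $a,\ldots ,b-1$ form a run of level
$\beta $ whose own steps are tame. Let $a<k\leq b$ and $t:=t_{k}-t_{a}$. Then:

\begin{enumerate}
\item[$\mathrm{(i)}$] every own step before $k$ in a sweep of height $H>1$
satisfies $H\leq 2t/M$; in particular, every long own step before $k$ has size
at most $2t/M$;

\item[$\mathrm{(ii)}$] $E(a,k)\leq 4G^{2}t^{2}/M$;

\item[$\mathrm{(iii)}$] $\Vert x^{k}-x^{a}\Vert \geq \beta (t-1)/400$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $H$ be the height at the last own step before $k$. If $H=1$, all the steps
$a,\ldots ,k-1$ are short, and (i) and (ii) are trivial. By Proposition
\ref{p-basic} (i) and (iv),
\[
2\beta \Vert x^{k}-x^{a}\Vert \geq f(x^{a})-f(x^{k})\geq \beta ^{2}(t-1)/2,
\]
which gives (iii).

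Let $H>1$, and let $c$ be the first step of the last block of the sweep of
height $H/2$. Apply Proposition \ref{p-slope} with $m=M$. Then $y=x^{c+M}$ is
the iterate at which the sweep of height $H$ begins, so $\sigma >\beta $. By
(\ref{e-par}), $400LG^{2}/M\leq \beta ^{2}/2$, and thus
$\Delta >\beta ^{2}/2$. Consequently, no skip occurs before the sweep of height
$H$, and $T:=t_{c+M}-t_{a}$ satisfies
\[
T\geq MH/2,\qquad f(x^{a})-f(y)\geq \beta ^{2}T/12.
\]
The first inequality gives (i). By tameness,
$E(a,k)\leq 2G^{2}\sum \tau _{i}^{2}$, where the sum runs over the long own
steps before $k$. Hence (ii) follows from (i).

By tameness again, a block of size $h$ has duration at most
$Mh+h+Mh/K^{2}\leq 2Mh$. Summing over blocks and sweeps gives
$t\leq 8MH\leq 16T$. Let $S:=\{u\in C:f(u)\leq f(y)\}$. Proposition
\ref{p-basic} (i) yields
\[
d(x^{a},S)\geq \beta T/24\geq \beta t/384.
\]
On the other hand, $d(x^{k},S)\leq 2K\beta t/\sqrt{M}$ by Corollary
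\ref{c-dist} (ii) and part (ii). Since $K/\sqrt{M}\leq B^{-1/2}$, (iii)
follows.
\end{proof}

\begin{proposition}
\label{p-tame}Every own step of every run is tame.
\end{proposition}

\begin{proof}
Suppose not. Among the steps which are not tame, consider those at which the
stack has the most records, and let $c$ be the earliest of them. Let $\beta $
be the level of the run which owns $c$, and put $G:=K\beta $ and
$h:=\tau _{c}$. The earlier own steps of this run are tame, and so are all own
steps of the children in the excursion of $c$.

Apply Proposition \ref{p-slope} with $m:=\lceil B^{1/4}L\rceil $. By
(\ref{e-s2}), the resulting point $y$ has slope $\sigma =O(B^{-1/8})G$.
Proposition \ref{p-basic} (ii) gives
\[
\Vert x^{c+1}-y\Vert \leq Gh+mGh\leq r:=2mGh,\qquad \gamma _{c+1}\leq Gh\leq r.
\]
In particular, the levels of all the children lie in $(G/2,r]$.

Consider a child with level $\beta ^{\prime }$, duration $t^{\prime }$ and
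energy $E^{\prime }$, and suppose that it starts within distance $2r$ of $y$.
By Proposition \ref{p-speed} (ii),
$\sqrt{E^{\prime }}\leq 2B^{-1/2}L^{-3/2}\beta ^{\prime }t^{\prime }$. We bound
the distance between its end points from below by Proposition \ref{p-speed}
(iii), and from above by Corollary \ref{c-dist} (i) with $p=y$:
\[
\frac{\beta ^{\prime }(t^{\prime }-1)}{400}\leq 4r+2\sigma t^{\prime }
+\sqrt{E^{\prime }}\leq 4r+O(B^{-1/8})\beta ^{\prime }t^{\prime }.
\]
Since $\beta ^{\prime }\leq r$ and $B$ is large, it follows that
\begin{equation}
t^{\prime }=O(r/\beta ^{\prime }),\qquad
\sqrt{E^{\prime }}=O(B^{-1/2}L^{-3/2}r).  \label{e-child}
\end{equation}

During this child the distance to $y$ grows by at most
$2\sigma t^{\prime }+\sqrt{E^{\prime }}$. There are at most $L$ children, and
$\sum 1/\beta ^{\prime }\leq 4/G$. Therefore the total growth during all
children satisfying (\ref{e-child}) is $O(B^{-1/8})r\leq r$. The first child
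starts within distance $r$ of $y$. By induction, every child starts within
distance $2r$ of $y$ and satisfies (\ref{e-child}).

Summing (\ref{e-child}), we find that the excursion has duration
\[
O(r/G)=O(B^{1/4}L)h\leq Mh/K^{2}
\]
and energy $O(B^{-1}L^{-2}r^{2})=O(B^{-1/2})G^{2}h^{2}\leq G^{2}h^{2}$. So $c$
is tame, a contradiction.
\end{proof}

So far the dimension has played no role. We now assume one of the following
conditions.

\begin{enumerate}
\item[(D1)] $C$ is contained in an affine subspace of dimension at most $n$.

\item[(D2)] $C=\mathcal{H}$, and there is a linear subspace $X$ of dimension
at most $n$ such that $d(\nabla f(x),X)\leq \eps^{2}R/K$ whenever
$d(x,F)\leq R$.
\end{enumerate}

\begin{proposition}
\label{p-depth}Under (D1) or (D2), the stack contains at most $2n+1$ records
at every step $k<N$.
\end{proposition}

\begin{proof}
Suppose that at step $k$ there are $q\geq 1$ records below the top one. Let
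$\beta _{1}<\cdots <\beta _{q}$ be their levels and $a_{1}<\cdots <a_{q}$ the
starts of their runs. Put
\[
\theta _{i}:=t_{k}-t_{a_{i}},\qquad D_{i}:=\Vert x^{k}-x^{a_{i}}\Vert .
\]
Step $k$ lies in the excursion of a long own step $c_{i}$ of the $i$-th run.
By Propositions \ref{p-tame} and \ref{p-speed},
\begin{equation}
M\tau _{c_{i}}\leq 2\theta _{i},\qquad \beta _{i}\theta _{i}\leq 800D_{i},
\qquad E(a_{i},k)\leq D_{i}^{2}.  \label{e-D}
\end{equation}
In particular, the unit vectors $v_{i}:=(x^{k}-x^{a_{i}})/D_{i}$ are well
defined. Corollary \ref{c-dist} (i) with $p=x^{c_{i}}$, the tameness of $c_{i}$
and (\ref{e-D}) give
\begin{equation}
\Vert x^{l}-x^{k}\Vert =O\bigl(K\beta _{i}\cdot M\tau _{c_{i}}/K^{2}\bigr)
=O(D_{i}/K)\qquad \text{for }c_{i}\leq l\leq k.  \label{e-local}
\end{equation}

Let $i<j$. Then $c_{i}<a_{j}$. By (\ref{e-local}), $D_{j}=O(D_{i}/K)$, and
$\Vert x^{l}-x^{a_{i}}\Vert \leq 2D_{i}$ for $a_{j}\leq l\leq k$. Hence
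$f(x^{a_{i}})-f(x^{l})\leq 4\beta _{i}D_{i}$ for these $l$. Summing Proposition
\ref{p-basic} (iii) with $u=x^{a_{i}}$ over the steps $a_{j},\ldots ,k-1$, we
get
\begin{eqnarray*}
2D_{i}D_{j}\langle v_{i},v_{j}\rangle -D_{j}^{2}
&=&\Vert x^{k}-x^{a_{i}}\Vert ^{2}-\Vert x^{a_{j}}-x^{a_{i}}\Vert ^{2} \\
&\leq &8\beta _{i}D_{i}\theta _{j}+E(a_{j},k).
\end{eqnarray*}
By (\ref{e-D}) and $\beta _{i}\leq 2\beta _{j}/K$, this yields
\begin{equation}
\langle v_{i},v_{j}\rangle \leq \frac{D_{j}}{D_{i}}
+3200\frac{\beta _{i}}{\beta _{j}}=O(1/K).  \label{e-obtuse}
\end{equation}

Under (D1) the vectors $v_{i}$ lie in a linear subspace of dimension at most
$n$. Under (D2) we have
$x^{k}-x^{a_{i}}=-\sum_{l=a_{i}}^{k-1}\tau _{l}\nabla f(x^{l})$. Since
$\beta _{i}>\eps^{2}/4$, (\ref{e-D}) gives
$d(v_{i},X)\leq \eps^{2}\theta _{i}/(KD_{i})=O(1/K)$. In this case we replace
each $v_{i}$ by its normalized projection onto $X$, which preserves the bound
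$O(1/K)$ in (\ref{e-obtuse}).

In both cases we have $q$ unit vectors whose Gram matrix $(g_{ij})$ has rank
at most $n$ and satisfies $g_{ij}\leq \xi :=1/(4n^{2})$ for $i\neq j$. We
finish by a standard argument for spherical codes \cite{DGS77}. We have
$\sum_{i,j}g_{ij}\geq 0$ and $\sum_{i,j}g_{ij}^{2}\geq q^{2}/n$, while
$(g_{ij}+1)(g_{ij}-\xi )\leq 0$ for $i\neq j$. Therefore
\[
\frac{q^{2}}{n}-\xi q^{2}\leq \sum_{i,j}(g_{ij}+1)(g_{ij}-\xi )\leq 2q.
\]
Thus $q\leq 8n^{2}/(4n-1)<2n+1$.
\end{proof}

\begin{theorem}
\label{t-main}There is an absolute constant $B$ with the following property.
Let $f:\mathcal{H}\rightarrow \lbrack 0,\infty )$ be convex with a nonexpansive
gradient, let $C$ be closed and convex, and let
$F=\{z\in C:f(z)=0\}\neq \emptyset $. Let $x^{0}\in C$, $R>0$,
$R\geq d(x^{0},F)$, $\eps\in (0,1)$ and $n\geq 1$. Suppose that $L$, $K$ and
$M$ satisfy (\ref{e-par}) and that (D1) or (D2) holds. Then iteration
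(\ref{e-it}) with the nested rule is Fej\'{e}r monotone with respect to $F$,
and $f(x^{N})\leq \eps^{2}R^{2}/2$ for some
\[
N\leq \min \bigl\{3\eps^{-2},\ 2(ML^{3})^{2n+1}\bigr\}.
\]
\end{theorem}

\begin{proof}
By Proposition \ref{p-fejer}, only the second bound on $N$ remains to be
proved. By Propositions \ref{p-tame} and \ref{p-speed} (i) and by
(\ref{e-range}), all heights are less than $2^{L}$. So a run has at most $L$
sweeps, each with at most $L$ blocks, and hence at most $ML^{2}$ own steps. At
most $L$ runs are at the bottom of the stack, and each excursion has at most
$L$ children. By induction on $q$, there are at most $(ML^{3})^{q}$ steps at
which the stack contains exactly $q$ records. By Proposition \ref{p-depth},
$q\leq 2n+1$.
\end{proof}

\begin{corollary}
\label{c-sfp}Let the SFP have a solution, let $f$ be given by (\ref{e-f}), and
let $x^{0}$, $R$, $\eps$ and $L$ be as in Theorem \ref{t-main}.

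\begin{enumerate}
\item[$\mathrm{(i)}$] Suppose that $\dim C\leq n$, or that $C=\mathcal{H}_{1}$
and $\operatorname{rank}A\leq n$. Then the nested rule with $K=Bn^{2}$ and
$M=BK^{2}L^{3}$ gives $x^{N}\in C$ with $d(Ax^{N},Q)\leq \eps\Vert A\Vert R$
for some
\[
N\leq 2(B^{3}n^{4}L^{6})^{2n+1}.
\]

\item[$\mathrm{(ii)}$] Suppose that $C=\mathcal{H}_{1}$ and that $A$ is
compact, with singular values
$s_{j}\leq c_{1}\Vert A\Vert \exp (-c_{2}j^{\nu })$, where $c_{1},c_{2}>0$ and
$\nu >1$. Then, for suitable $K$ and $M$, the same accuracy is reached for some
\[
N\leq \exp (c_{3}L^{1/\nu }\ln L)=\eps^{-o(1)}\qquad (\eps\rightarrow 0),
\]
where $c_{3}$ depends only on $c_{1}$, $c_{2}$ and $\nu $.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Either (D1) holds, or (D2) holds with $X=\operatorname{im}A^{\ast }$.

(ii) Let $n$ be the least positive integer with
$c_{1}\exp (-c_{2}(n+1)^{\nu })\leq \eps^{2}/(Bn^{2})$, and choose $K$ and $M$
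as in (i). Then $n$ is at most a constant multiple of $L^{1/\nu }$. Let $X$ be
spanned by the first $n$ right singular vectors of $A$. If $d(x,F)\leq R$, then
\[
d(\nabla f(x),X)\leq \frac{s_{n+1}\,d(Ax,Q)}{\Vert A\Vert ^{2}}\leq
\frac{s_{n+1}R}{\Vert A\Vert }\leq \frac{\eps^{2}R}{K}.
\]
So (D2) holds, and $N$ satisfies the bound in (i) with this $n$.
\end{proof}

The rule does not use $R$. Its dependence on $\eps$ can be removed by restarts.
For $j=2,3,\ldots $, let \textit{stage} $j$ start the nested rule afresh at the
current point, with $K=Bn^{2}$ and $M=8^{j}BK^{2}$, and end at the first
iterate with $f\leq 2^{-2^{j-1}}$. We number the iterates of all stages
consecutively, and extend the sequence as a constant if it reaches $F$.

\begin{corollary}
\label{c-rate}Suppose that (D1) holds, or that $C=\mathcal{H}$ and $\nabla f$
takes its values in a subspace of dimension at most $n$. Put
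$\omega :=1/(12n+6)$. Then the restarted iteration has the following
properties, with positive constants $c_{1},\ldots ,c_{4}$ independent of $k$.

\begin{enumerate}
\item[$\mathrm{(i)}$] $\min_{i\leq k}f(x^{i})\leq c_{1}\exp (-c_{2}k^{\omega })$.

\item[$\mathrm{(ii)}$] If, moreover, $\mathcal{H}$ is finite-dimensional and
$f$ and $C$ are semialgebraic, then $x^{k}$ converges to a point
$x^{\ast }\in F$ and
$\Vert x^{k}-x^{\ast }\Vert \leq c_{3}\exp (-c_{4}k^{\omega })$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition \ref{p-fejer}, every stage is finite and the same $R$ serves for
all stages. For $\eps=2^{1-2^{j-1}}$ we have $L=2^{j}$, and
$\eps^{2}R^{2}/2\leq 2^{-2^{j-1}}$ for all large $j$. By Theorem \ref{t-main},
the stages up to $j$ take at most a constant multiple of $2^{j/\omega }$ steps
in total. This proves (i).

The \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR98} shows that on each
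compact semialgebraic subset of $C$ we have $d(x,F)\leq c\,f(x)^{\vartheta }$
for some $c,\vartheta >0$. The sequence is bounded and $d(x^{k},F)$ is
nonincreasing, so $d(x^{k},F)$ obeys a bound of the form (i). A Fej\'{e}r
monotone sequence with $d(x^{k},F)\rightarrow 0$ converges to some
$x^{\ast }\in F$ and satisfies $\Vert x^{k}-x^{\ast }\Vert \leq 2d(x^{k},F)$
\cite[Theorem 2.16]{BB96}.
\end{proof}

\begin{remark}
\rm The constant $B$ given by our proof is very large, and the rule takes only
short steps during the first $M$ iterations. The results describe the behavior
as $\eps\rightarrow 0$, and we make no claim about practical efficiency.
Cutting-plane methods, which are free to choose their directions, have better
oracle bounds in fixed dimension \cite{NY83}. Theorem \ref{t-main} concerns
what can be achieved without changing the Landweber direction.
\end{remark}

\section{A lower bound for relaxations}

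Let $C=\R^{n}$, and let $A:\R^{n}\rightarrow \R^{n+1}$ be given by
$Ax:=(x,0)$. By a \textit{relaxation rule} we mean an iteration
\begin{equation}
x^{0}=0,\qquad x^{k+1}=x^{k}+\lambda _{k}(V_{\tau }x^{k}-x^{k}),\qquad
\lambda _{k}\in \lbrack 0,2],  \label{e-rule}
\end{equation}
where $\lambda _{k}$ is an arbitrary function of $n$, $\eps$, $k$ and the
pairs $(x^{i},P_{Q}Ax^{i})$, $i\leq k$. The nested rule is of this kind.

We use a resisting oracle in the sense of Nemirovski and Yudin \cite{NY83}. As
in \c{}\cite{GN15}, it builds a maximum of affine functions with decreasing
offsets. Our construction nests $n$ bisection problems, so that each new
bisection step in one coordinate forces a fresh problem to be solved in all
later coordinates.

Fix an integer $m\geq 2$ and put
\[
\mu :=\frac{16^{-m}}{4m^{n}},\qquad \alpha :=\frac{\mu }{10},\qquad
\rho :=\frac{\mu }{4m^{n}}.
\]
Let $w(s):=(|s|-3)_{+}$, $\Phi _{0}:=0$, and
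$\Phi _{j}(s,v):=w(s)+\alpha \Phi _{j-1}(v)$ for $(s,v)\in \R\times \R^{j-1}$.

For $1\leq j\leq n$, consider the following game in $\R^{j}$ with rounds
$k=0,\ldots ,m^{j}-1$. In round $k$ a player names a point $u^{k}$. An opponent
answers with a polyhedral convex function $\Psi _{k}:\R^{j}\rightarrow \R$ and
an index $i_{k}\in \{1,\ldots ,j\}$. The player must obey the restriction
\begin{equation}
|u_{l}^{k+1}-u_{l}^{k}|\leq \rho \qquad \text{for all }l<i_{k}.
\label{e-freeze}
\end{equation}
Let $U_{k}:=\{u:\Vert u-u^{k}\Vert _{\infty }<\rho \}$.

\begin{proposition}
\label{p-game}The opponent has a strategy which ensures, for every round $k$,
that:

\begin{enumerate}
\item[$\mathrm{(i)}$] $\Phi _{j}\leq \Psi _{k}\leq \Phi _{j}+5$, all
subgradients $g$ of $\Psi _{k}$ satisfy $\Vert g\Vert _{\infty }\leq 1$, and
$\Psi _{k}(c,0,\ldots ,0)=0$ for some $c\in \lbrack -3,3]$;

\item[$\mathrm{(ii)}$] $\Psi _{k^{\prime }}=\Psi _{k}$ on $U_{k}$ for all later
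rounds $k^{\prime }$;

\item[$\mathrm{(iii)}$] $\Psi _{k}(u)\geq \mu $ and
$|g_{i_{k}}|\geq \alpha ^{j}$ for all $u\in U_{k}$ and
$g\in \partial \Psi _{k}(u)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $j$ and write $u^{k}=(s^{k},v^{k})$. The opponent keeps an
integer $t$, initially $0$, numbers $c_{0}=0,c_{1},\ldots ,c_{t}$, and
functions $\ell _{0}=w,\ell _{1},\ldots ,\ell _{t}$ and
$\Gamma _{0}=\Phi _{j-1},\Gamma _{1},\ldots ,\Gamma _{t}$. After updating these
data as described below, the opponent answers
\begin{equation}
\Psi _{k}(s,v):=\max_{0\leq q\leq t}\bigl(\ell _{q}(s)+\alpha \Gamma _{q}(v)\bigr).
\label{e-max}
\end{equation}
For $j=1$ there is no variable $v$, and all $\Gamma _{q}$ are zero. Put
\[
\Theta _{t}(s):=4^{-t}(|s-c_{t}|+4^{-t}).
\]

Consider a round $k$ in which no phase, as defined below, is in progress. If
\begin{equation}
\max_{q\leq t}\ell _{q}(s^{k})\geq \Theta _{t}(s^{k})-(4k+2)\mu ,
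\label{e-idle}
\end{equation}
the round is \textit{idle}: nothing is updated, and $i_{k}:=1$. Otherwise the
opponent picks $\sigma \in \{-1,1\}$ with $\sigma (s^{k}-c_{t})\geq 0$, defines
\[
\ell _{t+1}(s):=4^{-t}\bigl(\sigma (s-c_{t})+4^{-t}\bigr)-4k\mu ,\qquad
c_{t+1}:=c_{t}-2\sigma 4^{-t},
\]
increases $t$ by one, and begins a \textit{phase}. The phase consists of this
round and the next $m^{j-1}-1$ rounds, unless the game ends earlier. If $j=1$,
then $i_{k}:=1$. If $j>1$, then during the phase the opponent plays a new game
in $\R^{j-1}$ against the $v$-components of the named points. The newest
function $\Gamma _{t}$ is the latest answer in that game, and the announced
index is the index of that game plus one. Thus (\ref{e-freeze}) implies the
restriction of the inner game. After the phase, this function $\Gamma _{t}$ is
never changed.

We record four facts. First, $m$ phases fill the whole game, so $t\leq m-1$
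whenever (\ref{e-idle}) is tested. At such times
\begin{equation}
\Theta _{t}-4k\mu \geq 16^{1-m}-16^{-m}\geq 60\mu .  \label{e-pos}
\end{equation}
Second,
$\Theta _{t+1}(s)\leq 4^{-t-1}(|s-c_{t}|+\frac{9}{4}4^{-t})\leq \Theta _{t}(s)$.
Hence, if (\ref{e-idle}) is tested in round $k$, every function $\ell $
introduced in a later round satisfies
\begin{equation}
\ell \leq \Theta _{t}-(4k+4)\mu .  \label{e-later}
\end{equation}
Third, $|c_{t}|<3$, and the sign $\sigma $ used for $\ell _{q+1}$ satisfies
$\sigma (c_{t}-c_{q})\leq -\frac{4}{3}4^{-q}$ for $t>q$. Therefore
\begin{equation}
\ell _{0}(c_{t})=0,\qquad \ell _{q}(c_{t})\leq -16^{-m}/3<-5\alpha \quad
(1\leq q\leq t).  \label{e-centre}
\end{equation}
Fourth, $\Phi _{j-1}\leq \Gamma _{q}\leq \Phi _{j-1}+5$. So the $q$-th term
cannot attain the maximum in (\ref{e-max}) if
$\ell _{q}(s)<\ell _{q^{\prime }}(s)-5\alpha $ for some $q^{\prime }$.

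Part (i) follows from these facts with $c=c_{t}$, since every $\ell _{q}$ is
$1$-Lipschitz and $\ell _{q}\leq \Theta _{0}\leq w+4$.

Let round $k$ be idle. By (\ref{e-idle}) and (\ref{e-later}), on $U_{k}$ every
later function $\ell $ lies below $\max_{q\leq t}\ell _{q}$ by at least
$2\mu -2\rho >5\alpha $. This gives (ii). By (\ref{e-pos}),
$\Psi _{k}\geq \max_{q\leq t}\ell _{q}\geq 57\mu $ on $U_{k}$, so every term
attaining the maximum has $\ell _{q}(s)>0$. By (\ref{e-centre}), the
derivatives of all these $\ell _{q}$ have the sign of $s-c_{t}$. Their absolute
values are at least $4^{-m}\geq \alpha ^{j}$. This gives (iii).

Now let a phase begin in round $k$ with the new function $\ell $. At $s^{k}$,
this function exceeds every earlier $\ell _{q}$ by more than $2\mu $, because
(\ref{e-idle}) fails. It exceeds every later one by at least $4\mu $, by
(\ref{e-later}). Let $k^{\prime }$ be any round of the phase. By
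(\ref{e-freeze}), $|s-s^{k}|\leq m^{j-1}\rho \leq \mu /4$ on $U_{k^{\prime }}$.
So on $U_{k^{\prime }}$ all these differences exceed $5\alpha $, and
$\ell \geq \mu $ by (\ref{e-pos}). Thus, from round $k^{\prime }$ on, only the
term containing $\ell $ attains the maximum on $U_{k^{\prime }}$. If $j=1$,
(ii) and (iii) for round $k^{\prime }$ are now immediate. If $j>1$, they follow
from the same properties of the inner game.
\end{proof}

\begin{theorem}
\label{t-lower}For every $n\geq 1$ there is $c_{n}\in (0,1)$ with the following
property. For every $\eps\in (0,c_{n})$ and every relaxation rule
(\ref{e-rule}) there is a convex polyhedron $Q\subseteq \R^{n+1}$ such that
$d(0,A^{-1}(Q))\leq 1$ and
\[
d(Ax^{k},Q)>\eps\qquad \text{for all }k\leq c_{n}\ln ^{n}(1/\eps).
\]
\end{theorem}

\begin{proof}
For an integer $m\geq 2$, to be chosen later, put
\[
d_{1}:=3,\qquad d_{l+1}:=\frac{2d_{l}^{2}}{\rho \alpha ^{n}},\qquad
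D:=\operatorname{diag}(d_{1},\ldots ,d_{n}),\qquad
\eta :=\frac{\rho }{4nd_{n}^{2}}.
\]
We play the game in $\R^{n}$ with $u^{k}:=Dx^{k}$. Given the answer
$\Psi _{k}$, let $\phi _{k}(x):=\eta \Psi _{k}(Dx)$, let $Q_{k}$ be the
epigraph of $\phi _{k}$, and report $P_{Q_{k}}Ax^{k}$ to the rule. By
Proposition \ref{p-game} (i), $\phi _{k}$ is nonnegative and
$\eta nd_{n}$-Lipschitz, and it vanishes at a point $z^{k}$ with
$\Vert z^{k}\Vert \leq 1$.

We show by induction that $\Vert x^{k}\Vert \leq 2$, that (\ref{e-freeze}) is
obeyed, and that the reports up to round $k$ are correct for $Q_{k}$. Suppose
that $\Vert x^{i}\Vert \leq 2$ for all $i\leq k$ and that the play up to round
$k$ is legal. We have $P_{Q_{i}}Ax^{i}=(p^{i},\phi _{i}(p^{i}))$, where $p^{i}$
minimizes the strictly convex function
$p\mapsto \Vert p-x^{i}\Vert ^{2}+\phi _{i}(p)^{2}$. Hence
\[
\Vert p^{i}-x^{i}\Vert \leq \phi _{i}(x^{i})\leq 3\eta nd_{n}<\rho /d_{n},
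\]
that is, $Dp^{i}\in U_{i}$. By Proposition \ref{p-game} (ii),
$\phi _{k}=\phi _{i}$ near $p^{i}$. A local minimizer of a convex function is
global, so $P_{Q_{k}}Ax^{i}=P_{Q_{i}}Ax^{i}$ for $i\leq k$.

Thus $x^{0},\ldots ,x^{k+1}$ are the iterates of the rule for $Q_{k}$. By
(\ref{e-qne}), they lie within distance $1$ of $z^{k}$. In particular,
$\Vert x^{k+1}\Vert \leq 2$ and $\Vert x^{k+1}-x^{k}\Vert \leq 2$. The last
step is parallel to $Vx^{k}-x^{k}=p^{k}-x^{k}$. By the optimality of $p^{k}$,
this vector equals $-\eta \phi _{k}(p^{k})Dg$ for some
$g\in \partial \Psi _{k}(Dp^{k})$. For $l<i_{k}$, Proposition \ref{p-game} (i)
and (iii) give
\[
|u_{l}^{k+1}-u_{l}^{k}|\leq 2d_{l}\frac{d_{l}|g_{l}|}{\Vert Dg\Vert }\leq
\frac{2d_{l}^{2}}{d_{l+1}\alpha ^{n}}=\rho .
\]
This completes the induction.

Let $Q:=Q_{m^{n}-1}$. For every $k<m^{n}$ we have
$d(Ax^{k},Q)\geq \phi _{k}(p^{k})\geq \eta \mu $. By the definitions of the
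parameters, $\ln (1/(\eta \mu ))\leq C_{n}m$, where $C_{n}$ depends only on
$n$. It remains to take for $m$ the largest integer with
$C_{n}m<\ln (1/\eps)$.
\end{proof}

\begin{remark}
\rm By Corollary \ref{c-sfp} (i) and Theorem \ref{t-lower}, the optimal
exponent of $\log (1/\eps)$ for relaxation rules in rank $n$ lies between $n$
and $12n+6$. We do not determine its exact value. The lower bound is not
claimed for randomized rules, or for rules which evaluate $P_{Q}$ at trial
points other than the iterates.
\end{remark}

\section{Examples}

\begin{example}
\label{ex-plane}\rm Let $C=\R^{2}$, $Q=\{0\}$,
$A=\operatorname{diag}(1,\delta )$ and $x^{0}=(\delta ,1)$, where
$\delta :=4\eps\leq 1/2$. Take $R=2$ and put
$q:=(1-\delta ^{2})/(1+\delta ^{2})$. Along the orbit of $V_{\tau }$ we have
$\tau (x^{k})=2/(1+\delta ^{2})$ and $x^{k}=q^{k}((-1)^{k}\delta ,1)$. Along
the orbit of $V$ the second coordinate is $(1-\delta ^{2})^{k}\geq q^{k}$. In
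both cases $\Vert Ax^{k}\Vert \geq \delta q^{k}$, so order $\eps^{-2}$
iterations are needed. The nested rule, which always moves to a point between
$Vx^{k}$ and $V_{\tau }x^{k}$, needs polylogarithmically many.
\end{example}

\begin{example}
\rm Consider a consistent system $Ax\leq b$ of $m$ linear inequalities in $n$
unknowns. Here $Q=b-\R_{+}^{m}$, and (\ref{e-it}) reads
\[
x^{k+1}=x^{k}-\frac{\tau _{k}}{\Vert A\Vert ^{2}}A^{T}(Ax^{k}-b)_{+}.
\]
The bound of Corollary \ref{c-sfp} (i) for reaching
$\Vert (Ax^{k}-b)_{+}\Vert \leq \eps\Vert A\Vert R$ involves neither $m$ nor
the Hoffman constant of the system.
\end{example}

\begin{example}
\rm Let $A=\Id$ on the space of real symmetric $p\times p$ matrices, let $Q$ be
the cone of positive semidefinite matrices, and let $C$ be an affine subspace
of dimension $n$ which meets $Q$. Then (\ref{e-it}) is the extrapolated method
of alternating projections
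\[
x^{k+1}=P_{C}\bigl(x^{k}+\tau _{k}(P_{Q}x^{k}-x^{k})\bigr).
\]
Both $C$ and $f$ are semialgebraic. By Corollary \ref{c-rate} (ii), the
restarted nested rule converges to a solution faster than any power of $1/k$.
Neither a Slater point nor strict complementarity is required.
\end{example}

\begin{example}
\rm Let $A$ be the time-one solution operator of the heat equation on
$L^{2}(0,\pi )$ with Dirichlet boundary conditions, so that $s_{j}=e^{-j^{2}}$.
Let $C$ be the whole space, and let $Q$ be any closed convex set which meets
$\operatorname{im}A$, for instance one given by pointwise bounds on the final
temperature. By Corollary \ref{c-sfp} (ii), as $\eps\rightarrow 0$, the
relative residual $\eps$ is reached within
\[
\exp \bigl(O(\sqrt{\ln (1/\eps)}\,\ln \ln (1/\eps))\bigr)
\]
iterations, although $A$ has infinite rank and its range is not closed.
\end{example}

\begin{example}
\rm Corollary \ref{c-sfp} does not extend to the Landweber-type operators
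$\Id+\Vert A\Vert ^{-2}A^{\ast }(T-\Id)A$ of \cite{Ceg16}, even for firmly
nonexpansive $T$. Let $A=\Id$ on $\R^{2}$ and $T:=(\Id+J)/2$, where $J$ is the
rotation by the angle $2\vartheta $ and $\sin \vartheta =2\eps<1$. The
Landweber-type operator is $T$ itself. We have
$\Vert Tx-x\Vert =\Vert x\Vert \sin \vartheta $, and the line through $x$ and
$Tx$ has distance $\Vert x\Vert \cos \vartheta $ from the origin. If
$\Vert x^{0}\Vert =1$, then for every choice of step sizes
\[
\Vert Tx^{k}-x^{k}\Vert \geq 2\eps(1-4\eps^{2})^{k/2}.
\]
So order $\eps^{-2}$ iterations are needed to reach the residual $\eps$.
\end{example}

\end{document}
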